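# Locally Critical Batch Sizes: Parallel SGD Pays Only for the Average Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

The batch size at which parallel SGD stops scaling changes during training, but standard complexity bounds charge every step for its largest value. Stich, Mohtashami and Jaggi (2021) find an $\epsilon$-stationary point with $O\big((\sigma_\star^2/\epsilon+M+\tau)LF_0/\epsilon\big)$ gradients, where $\tau$ is the batch size or delay and $\sigma_\star^2,M$ are worst-case noise constants.

We replace $\sigma_\star^2/\epsilon+M$ by the *mean* $\bar M$ of the locally critical batch size over the loss levels. The gain can be of order $LF_0/\epsilon$, and no global noise bound is needed. Normalized SGD attains the new bound up to a logarithm with tuned batch sizes. Up to a subpolynomial factor, it also does so with one fixed schedule that uses no information about the noise. We prove a matching lower bound for every shape of the noise profile.

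## 1 Introduction

Larger batches shorten training only up to a problem-dependent threshold (Shallue et al., 2019). Stich, Mohtashami and Jaggi (2021), henceforth SMJ, explain this threshold for batches and delays at once. For an $L$-smooth objective with initial gap $F_0$, their main theorem gives an iterate with $\|\nabla f\|^2\le\epsilon$ after

$$
O\Big(\frac{LF_0}{\epsilon}\Big(\frac{\sigma_\star^2}{\epsilon}+M+\tau\Big)\Big) \tag{1}
$$

gradient evaluations. Up to a factor of two, $\sigma_\star^2/\epsilon+M$ is the supremum over $\mathbb R^d$ of the gradient variance divided by $\max\{\epsilon,\|\nabla f\|^2\}$.

This ratio is far from constant in practice (McCandlish et al., 2018). SMJ observe that it jumps when the learning rate is decayed, and they leave a theory of *locally* critical batch sizes open.

One would like to use large batches only where they are needed. The difficulty is that samples need not reveal where that is. An unbiased oracle can almost always return one fixed wrong vector and correct it very rarely. To a small batch it looks noiseless, while it leads the iterates uphill. We show that a suitable fixed schedule overcomes this without detecting anything.

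**Contributions.**

- We define the critical batch size at each loss level and prove (1) with its mean $\bar M$ in place of $\sigma_\star^2/\epsilon+M$. The guarantee holds with high probability, at the price of a logarithm.
- We construct a universal batch size schedule that attains this bound on every problem, up to a subpolynomial factor. It uses no variance bounds, variance estimates or function values.
- We prove a matching lower bound for zero-respecting methods, however the noise is distributed over the loss levels.
- We give a problem on which constant-stepsize SGD needs $\Omega(m^2)$ gradients, while our schedules need $O(m\log m)$ and $m^{1+o(1)}$.

Our method differs from that of SMJ in that it accumulates and normalizes gradients. The main result concerns the non-convex part of their theorem. In the convex parts we refine only the relative-noise term.

## 2 Related Work

Later work on asynchronous SGD has mostly improved the delay term of (1). The maximal delay was replaced by the average delay or the number of workers (Cohen et al., 2021; Koloskova et al., 2022; Mishchenko et al., 2022) and by delay quantiles (Attia et al., 2024). Recent papers remove it by clipping (Erickson and Johansson, 2026) or by a sharper constant-stepsize analysis (arXiv:2612.47628). We improve the noise term. The two kinds of improvement can be combined (Section 3.3).

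For uniformly bounded variance, the noise term is optimal (Arjevani et al., 2023). Other analyses allow variance that grows with the loss (Khaled and Richtárik, 2023; Fatkhullin et al., 2022), that is unbounded (Fazla et al., 2026), or that varies with the iteration index (Zhang et al., 2022). We impose no growth law, and the time at which a noisy region is met depends on the algorithm.

The closest ideas concern local batch sizes. Yin et al. (2018) introduced a pointwise batch size bound. The norm test of Byrd et al. (2012) matches the batch to the local noise-to-signal ratio, but its analysis uses the true gradient error rather than a sample estimate. McCandlish et al. (2018) derive from a heuristic model that the critical batch size of a run is an average of local noise scales. Our theorems are a rigorous counterpart of their prediction.

We borrow several tools. Normalized mini-batch SGD was studied by Hazan et al. (2015), and Hübler et al. (2025) use the boundedness of its steps to get high-probability bounds. Our asynchronous implementation follows the mini-batching of Tyurin and Richtárik (2023) and Attia et al. (2024). The schedule is related to the restart sequence of Luby et al. (1993), and its recursion is that of universal trees for parity games (Jurdziński and Lazić, 2017; Lehtinen et al., 2022). The lower bound uses probabilistic zero-chains (Carmon et al., 2020; Arjevani et al., 2023), with a new function that ties each link of the chain to one loss level.

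## 3 Setup

### 3.1 Optimization Problem

**Assumption 1 ($L$-smoothness).** The function $f\colon\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, and $f^\star:=\inf f>-\infty$.

We use the standard consequences

$$
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2,\qquad \|\nabla f(x)\|^2\le 2L(f(x)-f^\star). \tag{2}
$$

Let $F_0:=f(x_0)-f^\star$ and $0<\epsilon\le LF_0$. We call $x$ *stationary* if $\|\nabla f(x)\|^2\le\epsilon$.

### 3.2 Stochastic Noise

A query at $x$ returns $g(x)=\nabla f(x)+\xi(x)$, where $\xi(x)$ has mean zero and is drawn with fresh randomness. At a non-stationary point, put

$$
\beta(x):=\frac{\mathbb E\|\xi(x)\|^2}{\|\nabla f(x)\|^2}.
$$

In SMJ, $M$ is the supremum of $\beta$ over all non-stationary points, and $\sigma_\star^2$ is the supremum of the variance over stationary points. We allow both to be infinite.

**Definition 1 (locally critical batch size).** A point $x$ is *near the level* $v\in\mathbb R$ if

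$$
|f(x)-v|<\frac{\sqrt\epsilon}{L}\,\|\nabla f(x)\|.
$$

With $\sup\emptyset=0$, define

$$
M_\epsilon(v):=\sup\{\beta(x): x\text{ is non-stationary and near }v,\ f(x)\le f(x_0)\},
$$

$$
\bar M:=\frac1{F_0}\int_{f^\star}^{f(x_0)}M_\epsilon(v)\,dv .
$$

To first order, $x$ is near $v$ when a step of length $\sqrt\epsilon/L$ reaches that level. Each point is near an open interval of levels, so $M_\epsilon$ is lower semicontinuous and hence measurable.

Always $\bar M\le M$. More generally, any bound $\mathbb E\|\xi\|^2\le M'\|\nabla f\|^2+\sigma^2$ implies

$$
\bar M\le M'+\sigma^2/\epsilon. \tag{3}
$$

### 3.3 Algorithm

> **Algorithm 1 (normalized mini-batch SGD).**
>
> **Input:** a point $y_0$, a target $\epsilon$, a failure probability $p\in(0,\frac12]$, and positive integers $b_0,\dots,b_{K-1}$.
>
> Set $r:=\sqrt\epsilon/(2L)$ and $k:=\lceil 32\ln(K/p)\rceil$. In round $i=0,\dots,K-1$:
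>
> 1. Form $u_1,\dots,u_k$, each the mean of $8b_i$ fresh stochastic gradients at $y_i$.
> 2. Set $y_{i+1}:=y_i-\frac rk\sum_{l=1}^k u_l/\|u_l\|$, where $0/\|0\|:=0$.

We refer to $b_i$ as the batch size of round $i$.

**Shared memory.** An *iteration* takes a number $t$ from an atomic counter, reads shared memory, evaluates at most one gradient, and writes. This is the model of SMJ, except that their counter is virtual and ours is visible to the processors.

**Assumption 2 (degree of parallelism $\tau$).** Additions to a single coordinate are atomic. Iteration $t$ finishes writing before any iteration $t'\ge t+\tau$ starts reading.

A round is executed as follows.

1. Each of its first $8kb_i$ iterations adds one gradient at $y_i$ to a preassigned one of $k$ shared accumulators.
2. The next $\tau-1$ iterations are idle.
3. One iteration writes $y_{i+1}$ and clears the accumulators.
4. Another $\tau-1$ iterations are idle.

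By Assumption 2, every vector is complete when it is read. This reproduces Algorithm 1 exactly, even if the delays depend on the samples. We charge idle iterations as gradient evaluations, so round $i$ costs at most

$$
8kb_i+2\tau \tag{4}
$$

iterations.

**Other models.** The parallelism enters our upper bounds only through (4). The same cost holds for $\tau$ synchronous workers that accumulate gradients.

Consider also a parameter server whose delays are independent of the samples, and let it discard gradients from earlier rounds. In each round it discards at most $\tau$ of the arrivals whose delay is at most $\tau$. Hence (4) bounds the number of such arrivals, however large the other delays are. As in Attia et al. (2024), $\tau$ may then be taken as one plus the median delay, at the cost of a factor of two.

## 4 Main Results

Our bounds are expressed through

$$
S:=\frac{LF_0}{\epsilon}\,(\bar M+\tau).
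$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\bar M<\infty$. In both cases below, an iterate with $\|\nabla f\|^2\le\epsilon$ is produced within $T$ iterations, with probability at least $1-p$.*

**Tuned schedule:** *There are predetermined batch sizes for which Algorithm 1, started at $x_0$, achieves*

$$
T=O\Big(S\,\log\frac{LF_0}{\epsilon p}\Big).
$$

**Universal schedule:** *Run Algorithm 1 from $x_0$ with each of the lists $E_1,E_2,\dots$ of Section 6 in turn. These lists depend only on $\tau$. With $N:=16S/\tau$,*

$$
T\le S\cdot\exp\!\big(O(\sqrt{\log N}\,\log\log N)\big)\cdot\log\frac1p=S\cdot N^{o(1)}\log\frac1p .
$$

By (3), $S$ is at most the expression in (1) on every problem. It is smaller by a factor of order $LF_0/\epsilon$ when large noise is confined to a thin band of levels. The absence of $\sigma_\star^2$ only reflects that the analysis stops at the first stationary iterate. The gain comes from replacing a supremum by a mean.

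To state the lower bound, call a method *zero-respecting with delay $\tau$* if its query at iteration $t$ is supported on the coordinates that were non-zero in gradients from iterations up to $t-\tau$. Started at $0$ and run with delay $\tau$, SGD, momentum methods and Algorithm 1 all have this property, for any stepsizes and batch sizes.

**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $L,\epsilon>0$, let $n,\tau\ge1$ be integers, let $m_1,\dots,m_n\ge0$, and put $\eta:=c\epsilon/L$. Then there is an $L$-smooth problem with $x_0=0$, $f^\star=0$, $F_0=(3n-\frac12)\eta$ and*

$$
M_\epsilon(v)\le\sup\{m_j:\ |v-3(n-j+1)\eta|\le4\eta\}, \tag{5}
$$

*on which every zero-respecting method with delay $\tau$ needs, with probability at least $\frac12$, at least*

$$
\frac17\sum_{j=1}^n(m_j+\tau)\ \ge\ \frac{S}{56c}
$$

*iterations to query a stationary point.*

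Since the $m_j$ are arbitrary, Theorem 1 is tight up to its overhead factors for every shape of the profile, at resolution $O(\epsilon/L)$.

The tuned schedule also gives guarantees in function value.

**Corollary 3.** *Let Assumptions 1 and 2 hold, and put $\Delta_t:=2^{-t}F_0$. For $0\le t<t_\star$, let $0<\epsilon_t\le L\Delta_t/4$ be such that*

$$
f(x)\le f(x_0)\ \text{ and }\ \|\nabla f(x)\|^2\le\epsilon_t\quad\Longrightarrow\quad f(x)-f^\star\le\Delta_t/8 .
$$

*Let $\bar M_t<\infty$ be the mean of $M_{\epsilon_t}$ over $[f^\star+\Delta_t/4,f^\star+\Delta_t]$. Then $t_\star$ consecutive tuned runs of Algorithm 1 end at a point with $f-f^\star\le\Delta_{t_\star}$, with probability at least $1-p$. Up to logarithmic factors, they use*

$$
\tilde O\Big(\sum_{t<t_\star}\frac{L\Delta_t}{\epsilon_t}\,(\bar M_t+\tau)\Big)
$$

*iterations. In particular:*

**Strongly convex:** *The choice $\epsilon_t=\mu\Delta_t/4$ gives $\tilde O\big(\frac L\mu\sum_t(\bar M_t+\tau)\big)$.*

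**Convex:** *If the initial sublevel set lies within distance $R$ of a minimizer, the choice $\epsilon_t=\Delta_t^2/(64R^2)$ gives $\tilde O\big(\sum_t\frac{LR^2}{\Delta_t}(\bar M_t+\tau)\big)$.*

For purely relative noise, these are the rates of SMJ with $M$ replaced by local means, and with $R$ in place of the initial distance. For additive noise their convex rates can be better. The corollary is incomparable with accelerated rates (Vaswani et al., 2019), which depend better on $L/\mu$ but retain the worst-case $M$.

The proofs are in Appendices A and B.

## 5 Large Batch Training

**Speedup and critical batch size.** Ignoring overhead factors, the parallel running time is

$$
\frac S\tau=\frac{LF_0}{\epsilon}\Big(1+\frac{\bar M}{\tau}\Big).
$$

It comes within a factor of two of its floor with $\lceil\bar M\rceil+1$ processors. Bound (1) asks for about $\sigma_\star^2/\epsilon+M+1$ processors to reach the same time.

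**Power-law profiles.** Kaplan et al. (2020) report critical batch sizes that grow as a power law when the loss falls. As an illustration, let $\nu:=LF_0/\epsilon$ and suppose that $M_\epsilon(v)\asymp\min\{\nu,F_0/(v-f^\star)\}^\alpha$. The supremum is of order $\nu^\alpha$. The mean is $O(1)$ for $\alpha<1$ and $O(\nu^{\alpha-1})$ for $\alpha>1$.

**Comparison to a constant learning rate.** A sharper analysis of the method of SMJ, whose stepsizes are at most $1/(10L)$, could not give Theorem 1.

**Proposition 4.** *Let $L=\epsilon=\tau=1$ and $m\ge8$. There is a problem on $\mathbb R^2$ with $S\le16m$ on which SGD with any constant stepsize $0<\gamma\le\frac12$ needs at least $m^2/16$ iterations to reach a stationary point.*

*Proof.* Let $f(x)=\|x\|^2/2$ on the disc $\|x\|\le4$, let $f(x)=4\|x\|-8$ outside it, and take $\|x_0\|=m$. On the disc let $\xi(x)=\pm\sqrt m\,x^\perp$ with a fair sign, where $x^\perp$ is $x$ rotated by a right angle. Outside the disc let $\xi=0$.

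Then $M_\epsilon\le m$ everywhere and $M_\epsilon(v)=0$ for $v\ge12$. Hence $S\le12m+F_0\le16m$.

A step from outside the disc lowers $\|x\|$ by $4\gamma\le2$. A step from inside multiplies $\|x\|^2$ by $1-2\gamma+(m+1)\gamma^2$. If $\gamma\ge2/(m+1)$, this factor is at least one, so $\|x_t\|>2$ forever and no iterate is stationary. Otherwise, reaching the disc already takes $(m-4)/(4\gamma)\ge m^2/16$ steps. ∎

## 6 Unknown Noise Profiles

### 6.1 A game with gates

Appendix A reduces Algorithm 1 to the following game, in which gates stand for loss levels.

**Definition 2 (gate game).** Gates $1,\dots,n+1$ have heights $m_j\ge0$, with $m_{n+1}=0$. A token has an integer position $\pi$, initially $\pi\ge0$. In a round with batch size $b$, an adversary moves it to any position $\pi^+$ such that, for every gate $j$,

$$
\pi\ge j-1\ \text{ and }\ b\ge m_j\quad\Longrightarrow\quad\pi^+\ge j. \tag{6}
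$$

If the heights are known, the batches $\max\{1,\lceil m_j\rceil\}$ pass one gate per round. Without this knowledge, a batch that is too small can undo earlier work.

**Key observation.** Rule (6) also applies when $\pi\ge j$. A gate that has been passed therefore stays passed as long as the batches are at least its height. Low gates act as checkpoints, even though the schedule does not know where they are.

### 6.2 The universal schedule

Fix an integer $s\ge1$ and put $q:=2^s$. We write schedules as words, in which the letter $a$ stands for a round with batch size $\tau q^a$. For $0\le a\le s$ and $0\le\ell\le s^2$, define

$$
W(a,\ell):=\begin{cases}(a)&\text{if }\ell\le as,\\ W(a,\ell-1)\;W(a+1,\ell)\;W(a,\ell-1)&\text{if }\ell>as.\end{cases}
$$

The recursion terminates because $\ell-as$ decreases, and all letters of $W(a,\ell)$ lie in $\{a,\dots,s\}$. For example, $s=2$ gives $W(0,3)=0101010\,121\,0101010$. The list in Theorem 1 is

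$$
E_s:=(s)\;W(s,s^2)\;W(s-1,s^2)\cdots W(0,s^2).
$$

The *class* $a_j$ of gate $j$ is the least integer $a\ge0$ with $\tau q^a\ge m_j$. For gates $u\le w$, write $\omega(u,w):=\sum_{u<j<w}q^{a_j}$.

**Lemma 5.** *Let $u\le w$ be gates of class at most $a$. Suppose that all gates strictly between them have class at least $a$, and that $\omega(u,w)<2^\ell$. If $\pi\ge u$ before $W(a,\ell)$ is played, then $\pi\ge w$ afterwards.*

*Proof.* If $u=w$, every letter is at least $a_u$, so (6) preserves $\pi\ge u$. For $u<w$ we use induction on $\ell-as$.

If $\ell\le as$, a gate between $u$ and $w$ would contribute at least $q^a\ge2^\ell$ to $\omega(u,w)$. Hence $w=u+1$, and (6) gives the claim.

Now let $\ell>as$. Let $u'$ be the last gate in $[u,w)$ that has class at most $a$ and satisfies $\omega(u,u')<2^{\ell-1}$. It exists because $u$ qualifies. Let $w'\le w$ be the first gate after $u'$ of class at most $a$. We apply the induction hypothesis, or the case of equal endpoints, three times.

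1. The first copy of $W(a,\ell-1)$ gives $\pi\ge u'$.
2. All gates strictly between $u'$ and $w'$ have class at least $a+1$, and $\omega(u',w')<2^\ell$. So $W(a+1,\ell)$ gives $\pi\ge w'$.
3. Either $w'=w$, or the choice of $u'$ forces $\omega(u,w')\ge2^{\ell-1}$. In both cases $\omega(w',w)<2^{\ell-1}$, so the second copy of $W(a,\ell-1)$ gives $\pi\ge w$. ∎

**Lemma 6.** *The batch sizes of $E_s$ sum to at most $\tau\,(s+2)\,2^{s^2+s}(s^2+s)^s$. If*

$$
n+\frac1\tau\sum_{j=1}^n m_j<2^{s^2-s},
$$

*then $\pi\ge n+1$ after $E_s$ is played.*

*Proof.* Let $C(a,\ell)$ be the sum of $q^{a'}$ over the letters $a'$ of $W(a,\ell)$. We claim that

$$
C(a,\ell)\le q\,2^\ell\binom{\ell+s-a}{s-a}\qquad\text{whenever } as\le\ell+s .
$$

If $\ell\le as$, then $C(a,\ell)=q^a\le q2^\ell$. If $\ell>as$, both $(a,\ell-1)$ and $(a+1,\ell)$ satisfy the side condition. The claim then follows from $C(a,\ell)=2C(a,\ell-1)+C(a+1,\ell)$ and Pascal's rule. Summing over the $s+2$ words of $E_s$ proves the first statement.

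For the second statement, $q^{a_j}\le q(1+m_j/\tau)$ gives $\sum_{j\le n}q^{a_j}<2^{s^2}=q^s$. In particular, all classes are at most $s$.

For $0\le a\le s$, let $j_a$ be the first gate of class at most $a$. It exists because $a_{n+1}=0$. Put $j_{-1}:=n+1$.

The first letter of $E_s$ gives $\pi\ge1=j_s$. For $a=s,\dots,0$, the gates $j_a\le j_{a-1}$ have class at most $a$, and all gates strictly between them have class at least $a$. By Lemma 5, $W(a,s^2)$ turns $\pi\ge j_a$ into $\pi\ge j_{a-1}$. At the end $\pi\ge n+1$. ∎

## 7 Conclusion

For smooth non-convex problems, the level of parallelism that matters is the mean of the locally critical batch size over the loss levels. A single fixed schedule attains the resulting complexity up to a subpolynomial factor.

That factor is large at practical problem sizes, and we do not know whether an adaptive rule can make it polylogarithmic. It also remains open to combine level averaging with the optimal additive-noise and accelerated rates for convex problems.

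## A On the proof of Theorem 1

### A.1 Proof Overview

Put $\delta:=Lr^2/2=\epsilon/(8L)$. A round whose batch is large enough lowers the loss by $\delta$. Any other round from a non-stationary point can cross only levels that the point is near. Together, these facts give rule (6) for a grid of levels with spacing $\delta$.

### A.2 Progress in one round

Every step has length at most $r$. By (2), whatever the samples are,

$$
f(y_{i+1})\le f(y_i)+r\|\nabla f(y_i)\|+\delta. \tag{7}
$$

For one run of Algorithm 1, let $\mathcal E$ be the event that $f(y_{i+1})\le f(y_i)-\delta$ in every round in which $y_i$ is non-stationary and $b_i\ge\beta(y_i)$.

**Lemma 7.** $\Pr[\mathcal E]\ge1-p$.

*Proof.* Condition on the history before such a round. Write $G:=\|\nabla f(y_i)\|>\sqrt\epsilon$ and $e:=\nabla f(y_i)/G$. For $u\ne0$, the triangle inequality gives

$$
\Big\|\frac u{\|u\|}-e\Big\|\le\frac{\big|\,G-\|u\|\,\big|}{G}+\frac{\|u-\nabla f(y_i)\|}{G}\le\frac{2\|u-\nabla f(y_i)\|}{G}.
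$$

Consequently

$$
X_l:=\Big\langle e,\frac{u_l}{\|u_l\|}\Big\rangle\ge1-\frac{2\|u_l-\nabla f(y_i)\|^2}{G^2},
$$

and this also holds when $u_l=0$. Since $\mathbb E\|u_l-\nabla f(y_i)\|^2=\beta(y_i)G^2/(8b_i)\le G^2/8$, we get $\mathbb EX_l\ge\frac34$.

The $X_l$ are independent and lie in $[-1,1]$. By Hoeffding's inequality, their mean is below $\frac12$ with probability at most $e^{-k/32}\le p/K$. If it is at least $\frac12$, then (2) gives

$$
f(y_{i+1})\le f(y_i)-\frac{rG}2+\delta\le f(y_i)-\delta .
$$

A union bound over the $K$ rounds finishes the proof. ∎

**Lemma 8.** *Suppose that $\mathcal E$ holds, that $y_i$ is non-stationary, that $f(y_i)\le v+\delta\le f(x_0)$, and that $b_i\ge M_\epsilon(v)$. Then $f(y_{i+1})\le v$.*

*Proof.* If $y_i$ is near $v$, then $b_i\ge\beta(y_i)$, and the loss drops by at least $\delta$.

Otherwise, with $G:=\|\nabla f(y_i)\|$, we have $|f(y_i)-v|\ge2rG$. Since $rG>\delta$ and $f(y_i)\le v+\delta$, this means $f(y_i)\le v-2rG$. Now (7) gives $f(y_{i+1})\le v-rG+\delta\le v$. ∎

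### A.3 From levels to the mean

**Lemma 9.** *For every $v$, we have $\delta\,M_\epsilon(v)\le\int_{v-\delta}^{v+\delta}M_\epsilon(w)\,dw$.*

*Proof.* Let $x$ be a point in the supremum that defines $M_\epsilon(v)$. The levels that $x$ is near form an interval that contains $v$ and has length greater than $2\delta$. This interval meets $[v-\delta,v+\delta]$ in a set of length at least $\delta$, on which $M_\epsilon\ge\beta(x)$. Take the supremum over $x$. ∎

### A.4 Concluding the proof

Let $n:=\lfloor F_0/\delta\rfloor-1$ and $v_j:=f(x_0)-j\delta$. For $1\le j\le n$, put $m_j:=M_\epsilon(v_j)$.

We have $\delta\le v_n-f^\star<2\delta$, so by (2) every point with $f\le v_n$ is stationary. The intervals $(v_j-\delta,v_j+\delta)$ for $1\le j\le n$ lie in $[f^\star,f(x_0)]$ and cover each level at most twice. With Lemma 9 this gives

$$
n\le\frac{8LF_0}{\epsilon},\qquad\sum_{j=1}^n m_j\le\frac{16LF_0}{\epsilon}\,\bar M. \tag{8}
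$$

**Tuned schedule.** Take $K=n$ and $b_{j-1}=\max\{1,\lceil m_j\rceil\}$. On $\mathcal E$, Lemma 8 shows by induction that $f(y_j)\le v_j$ as long as no earlier iterate is stationary. Hence one of $y_0,\dots,y_n$ is stationary. By (4) and (8), the cost is at most

$$
8k\sum_{j=1}^n(m_j+1)+2n\tau=O\Big(S\log\frac{LF_0}{\epsilon p}\Big).
$$

**Universal schedule.** Let $s$ be the least positive integer with $2^{s^2-s}>N$. Consider the run with list $E_s$, and suppose that its event $\mathcal E$ holds.

Give an iterate the position $n+1$ if it or an earlier iterate of this run is stationary. Otherwise give it the largest $j\in\{0,\dots,n\}$ with $f\le v_j$, or $-1$ if there is no such $j$. The initial position is at least $0$, and position $n+1$ is never left.

For $j\le n$, rule (6) follows from Lemma 8. For $j=n+1$ it holds with $m_{n+1}=0$, because $f\le v_n$ implies stationarity. By (8), $n+\frac1\tau\sum_jm_j\le N<2^{s^2-s}$. Lemma 6 therefore shows that the run contains a stationary iterate.

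It remains to bound the cost. Since $N\ge16$, we have $s\ge3$. Minimality of $s$ gives $2^{(s-1)(s-2)}\le N$, so

$$
2^{s^2}\le2^{3s}N,\qquad s\le2+\sqrt{\log_2N}.
$$

By Lemma 6, the batch sizes of $E_1,\dots,E_s$ sum to at most $\tau C$, where

$$
C:=s(s+2)\,2^{s^2+s}(s^2+s)^s\le N\cdot2^{O(s\log s)}.
$$

Every batch size is at least $\tau$. So there are at most $C$ rounds, and each run has $k=O(\log(C/p))$. By (4), the total cost is $O(\tau C\log(C/p))$. Since $\tau N=16S$, this is the claimed bound. ∎

### A.5 Proof of Corollary 3

Run $t$ uses the target $\epsilon_t$ and the failure probability $p/t_\star$, and it starts where the previous run ended. Suppose that its starting point satisfies $f-f^\star\le\Delta:=\Delta_t$. Set

$$
\delta:=\frac{\epsilon_t}{8L}\le\frac\Delta{32},\qquad v_j:=f^\star+\Delta-j\delta,\qquad n:=\Big\lceil\frac\Delta{2\delta}\Big\rceil,
$$

and use $b_{j-1}=\max\{1,\lceil M_{\epsilon_t}(v_j)\rceil\}$ for $1\le j\le n$. Then $\frac{15}{32}\Delta\le v_n-f^\star\le\frac12\Delta$.

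On $\mathcal E$ we have $f(y_j)\le v_j$ by induction. If $y_{j-1}$ is non-stationary for the target $\epsilon_t$, this is Lemma 8. If it is stationary, the hypothesis and (7) give

$$
f(y_j)-f^\star\le\frac\Delta8+5\delta\le\frac9{32}\Delta<v_n-f^\star .
$$

So the run ends with $f-f^\star\le\Delta/2$.

The intervals $[v_j-\delta,v_j+\delta]$ lie in $[f^\star+\Delta/4,f^\star+\Delta]$. Lemma 9 thus gives $\sum_jM_{\epsilon_t}(v_j)\le2\Delta\bar M_t/\delta$, and (4) yields the stated cost. A union bound covers the $t_\star$ runs.

For strongly convex $f$, the hypothesis follows from $\|\nabla f\|^2\ge2\mu(f-f^\star)$ and $\mu\le L$. For convex $f$, it follows from $f-f^\star\le R\|\nabla f\|$ on the initial sublevel set and $F_0\le LR^2/2$. ∎

## B On the proof of Theorem 2

### B.1 The function

Define

$$
A(t):=\begin{cases}\frac52-t&\text{if }t\le2,\\ \frac12\max\{3-t,0\}^2&\text{if }t\ge2.\end{cases}
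$$

Then $A\ge0$, the derivative $A'$ is non-positive and 1-Lipschitz, and $(A')^2=\min\{1,2A\}$. Fix two $C^\infty$ functions:

- $\phi\ge0$, supported in $[-1,1]$, with $\phi(0)=\frac12$ and $\phi'(0)=1$;
- $\Gamma$, non-increasing, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$, with $|\Gamma'|\le4$.

For $z\in\mathbb R^n$ and $1\le j\le n+1$, let $D_j(z):=\sum_{i<j}A(z_i)$, and define

$$
H(z):=\sum_{j=1}^n\Big[A(z_j)+\big(1-\Gamma(D_j(z))\big)\phi(z_j)\Big].
$$

The bump $\phi$ cancels the slope of $A$ at $z_j=0$ until all earlier coordinates are nearly optimal. We have $\min H=0$, $H(0)=3n-\frac12$, and

$$
\partial_iH=A'(z_i)\Big(1-\sum_{l>i}\Gamma'(D_l)\phi(z_l)\Big)+\big(1-\Gamma(D_i)\big)\phi'(z_i). \tag{9}
$$

Let $\operatorname{prog}(z)$ be the largest index of a non-zero coordinate of $z$, with $\operatorname{prog}(0)=0$.

**Lemma 10.**

1. *$\nabla H$ is $\ell_0$-Lipschitz for an absolute constant $\ell_0\ge1$.*
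2. *If $z_n=0$, then $\|\nabla H(z)\|\ge1$.*
3. *Let $\operatorname{prog}(z)=j-1<n$. Then $\partial_iH(z)=0$ for all $i>j$. If also $\partial_jH(z)\ne0$, then $|H(z)-3(n-j+1)|\le1$ and $\|\nabla H(z)\|\le5$.*

*Proof.* (1) Write $H=\sum_j(A+\phi)(z_j)-\sum_jP_j$, where $P_j:=\Gamma(D_j)\phi(z_j)$. The first sum is separable, so its gradient is Lipschitz with an absolute constant.

The support of $P_j$ lies in the closed set $\{D_j\le1,\ |z_j|\le1\}$. On this set $D_l\ge A(z_j)\ge\frac32$ for all $l>j$, so these sets are pairwise disjoint. Every point thus has a neighborhood on which at most one $P_j$ is non-zero.

The gradient $\nabla D_j$ is 1-Lipschitz and satisfies $\|\nabla D_j\|^2\le2D_j$, which is at most $4$ near the support of $P_j$. By the product and chain rules, $\nabla P_j$ is locally Lipschitz with an absolute constant. A uniform local Lipschitz bound on $\mathbb R^n$ is a global one.

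(2) Since $D_{n+1}\ge A(0)=\frac52$, there is a first index $j$ with $D_{j+1}>\frac12$. For $i\le j$ we have $\Gamma(D_i)=1$, and the large bracket in (9) is at least one. Therefore

$$
\|\nabla H\|^2\ge\sum_{i\le j}\min\{1,2A(z_i)\}\ge\min\{1,2D_{j+1}\}=1 .
$$

(3) For $l>j$ we have $D_l\ge\frac52$, so $\Gamma(D_l)=\Gamma'(D_l)=0$. By (9), $\partial_iH=A'(0)+\phi'(0)=0$ for $i>j$, and $\partial_jH=-\Gamma(D_j)$.

If $\partial_jH\neq0$, then $D_j<1$. For $i<j$ this forces $z_i>\frac32$, so $\phi(z_i)=\phi'(z_i)=0$. It follows that

$$
H(z)=3(n-j+1)+D_j-\tfrac12\Gamma(D_j),
$$

and that $|\partial_iH|\le3|A'(z_i)|$ for $i<j$. Hence $\|\nabla H\|^2\le18D_j+1\le25$. ∎

### B.2 The oracle and its profile

Let $c:=4\ell_0$ and $\eta=c\epsilon/L$, and set

$$
f(x):=\eta\,H\Big(\frac{Lx}{2\ell_0\sqrt\epsilon}\Big).
$$

Then $f$ is $L$-smooth, $f^\star=0$ and $F_0=(3n-\frac12)\eta$. Its gradient is $2\sqrt\epsilon\,\nabla H$ at the rescaled point. By Lemma 10(2), no point with $\operatorname{prog}(x)<n$ is stationary.

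If $\operatorname{prog}(x)=n$, the oracle is exact. If $\operatorname{prog}(x)=j-1<n$, it returns $\nabla f(x)$ with coordinate $j$ multiplied by $(1+m_j)\zeta$, where $\zeta$ is a fresh Bernoulli variable with mean $1/(1+m_j)$. This oracle is unbiased, and its variance is $m_j(\partial_jf(x))^2$. Thus $\beta(x)\le m_j$.

By Lemma 10(3), the variance vanishes unless $|f(x)-3(n-j+1)\eta|\le\eta$ and $\|\nabla f(x)\|\le10\sqrt\epsilon$. Such a point is near only levels within $10\epsilon/L\le3\eta$ of $f(x)$. This proves (5).

Integrating (5) gives $F_0\bar M\le8\eta\sum_jm_j$. Together with $F_0\le3n\eta$, this yields

$$
S\le8c\sum_{j=1}^n(m_j+\tau). \tag{10}
$$

### B.3 Concluding the proof

For each $j$, draw in advance an independent sequence of Bernoulli variables with mean $1/(1+m_j)$. The oracle uses it, in order, for the queries with $\operatorname{prog}=j-1$. Let $Z_j$ be the index of its first success. The $Z_j$ are independent geometric variables with means $1+m_j$.

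Let $t_j\ge0$ be the first iteration whose stochastic gradient has a non-zero coordinate of index at least $j$. If $t_n=\infty$, no stationary point is ever queried, so assume that $t_n$ is finite.

The method is zero-respecting with delay $\tau$, so all queries before iteration $t_j+\tau$ have $\operatorname{prog}\le j-1$. By Lemma 10(3), the query at $t_j$ then has $\operatorname{prog}=j-1$, and its Bernoulli variable is a success. This has two consequences:

- $t_j\ge t_{j-1}+\tau$ for $j\ge2$;
- at least $Z_j$ queries with $\operatorname{prog}=j-1$ are made up to iteration $t_j$.

With $Z:=\sum_jZ_j$, no stationary point is therefore queried before iteration $t_n+\tau\ge\max\{n\tau,Z\}$.

For $\lambda>0$,

$$
\mathbb Ee^{-\lambda Z}=\prod_j\frac1{1+(e^\lambda-1)(1+m_j)}\le\frac1{1+\lambda\,\mathbb EZ}.
$$

Markov's inequality with $\lambda=6/\mathbb EZ$ gives $\Pr[Z\le\mathbb EZ/6]\le e/7<\frac12$. So with probability at least $\frac12$,

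$$
\max\{n\tau,Z\}\ge\max\Big\{n\tau,\ \frac16\sum_jm_j\Big\}\ge\frac17\sum_{j=1}^n(m_j+\tau).
$$

By (10), this is at least $S/(56c)$. ∎
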